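# A 4/3 Barrier for Steiner Forest in Multi-Pass Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupette, Montaseri, and Lenzen showed that Steiner Forest can be $(2+\varepsilon)$-approximated with $\tilde O(n)$ memory and polylogarithmically many passes over an edge stream. Since the streaming model does not charge for computation, NP-hardness gives no reason why the ratio should stay away from $1$. We ask how much of it is forced by memory alone. For constant $\varepsilon>0$, polynomially bounded edge costs, and unlimited computation, we prove the following.

1. Finding a $(4/3-\varepsilon)$-approximation in $p$ passes requires $n^{3/2+\Omega(\varepsilon)}/p$ bits, and finding a $(5/4-\varepsilon)$-approximation requires $\Omega(n^2/p)$ bits, even with randomization and unit costs.
2. A deterministic three-pass algorithm with $\tilde O(n)$ memory finds a solution of cost at most $(4/3+\varepsilon)\mathrm{OPT}+\varepsilon\,\mathrm{MST}$, where $\mathrm{MST}$ is the cost of a minimum spanning tree. Thus, $4/3$ is the exact threshold on instances whose optimum is within a polylogarithmic factor of $\mathrm{MST}$.
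3. On all instances, a randomized algorithm finds a $(4/3+\varepsilon)$-approximation with $O(1/\varepsilon)$ passes and $O(n^{1.95})$ memory.

The lower bound also shows that no CONGEST algorithm running in $\tilde O(\sqrt n+D)$ rounds achieves a constant ratio below $4/3$.

## 1 Introduction

An algorithm in a restricted model of computation can miss the optimum for two reasons. It may lack the time to search for a good solution, or it may lack the information to recognize one. When a sequential approximation algorithm is carried over to a streaming or distributed setting, its ratio comes along, although that ratio was shaped by the first obstacle and these models impose only the second.

Steiner Forest (SF) illustrates this. Given a graph with edge costs and disjoint node sets $V_1,\dots,V_k$, the task is to find a cheapest edge set that connects each $V_i$. The classic primal-dual algorithms achieve ratio $2$ [2, 21]. Coupette, Montaseri, and Lenzen [14] turned them into a model-agnostic $(2+\varepsilon)$-approximation. It uses $\tilde O(n)$ memory and $\tilde O(1)$ passes in a stream, and $\tilde O(\sqrt n+D)$ CONGEST rounds for symmetric connection requests, where $D$ is the hop diameter. Sequentially, the factor $2$ has since been beaten [1, 22]. To our knowledge, $2+\varepsilon$ remains the best ratio for streams of general graphs.

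### Beyond Computational Hardness

The known lower bounds do not say what ratio to aim for. SF inherits the streaming lower bounds for shortest paths, but these disappear at polylogarithmically many passes, where shortest paths can be $(1+\varepsilon)$-approximated [6]. The CONGEST lower bounds of [14, 24] hold for every ratio, so they do not distinguish between constants. This leads to our question: *If computation is free and passes are plentiful, which approximation ratio does limited memory permit?*

### Our Contributions in Brief

**A Barrier at 4/3.** Our first result applies to any number of passes.

**Theorem 1 (Memory Lower Bound).** *Fix an integer $q\ge 8$ and $1\le\alpha<\frac43-\frac2{3q}$. If a $p$-pass algorithm with $S$ bits of memory outputs an $\alpha$-approximate Steiner forest with probability at least $2/3$, then*
$$pS=\Omega\big(n^{3/2+1/(4q-6)}\big).$$
*For fixed $\alpha<5/4$, we have $pS=\Omega(n^2)$. Both bounds hold for unit costs, input components that are fixed pairs, and $\mathrm{MST}\le 2\,\mathrm{OPT}$.*

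**Reaching the Barrier.** Up to an additive error, the same constant is attainable with near-linear memory.

**Theorem 2 (Three-Pass Algorithm).** *Fix $\varepsilon>0$ and let $0<\eta\le1$. On connected graphs with polynomially bounded costs, a deterministic three-pass algorithm with $\tilde O(n\eta^{-17})$ memory and unlimited computation outputs a Steiner forest of cost at most $(4/3+\varepsilon)\mathrm{OPT}+\eta\,\mathrm{MST}$.*

Taking $1/\eta$ polylogarithmic, the two theorems give a sharp transition.

**Corollary 1 (Threshold).** *Fix $b\ge1$ and consider instances as in Theorem 2 with $\mathrm{MST}\le\mathrm{OPT}\cdot\log^b n$, such as unit-cost graphs with $\Omega(n)$ terminals. With unlimited computation, every constant ratio above $4/3$ is achievable with three passes and $\tilde O(n)$ memory. No constant ratio below $4/3$ is achievable with $\tilde O(1)$ passes and $\tilde O(n^{3/2})$ memory.*

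More memory removes the additive error.

**Theorem 3 (Multiplicative Guarantee).** *Fix $\varepsilon>0$. On connected graphs with polynomially bounded costs, a randomized algorithm with $O(1/\varepsilon)$ passes, $O(n^{1.95})$ memory, and unlimited computation outputs a $(4/3+\varepsilon)$-approximate Steiner forest with high probability.*

| Guarantee | Passes | Memory | Reference |
|---|---|---|---|
| $2+\varepsilon$ | $\tilde O(1)$ | $\tilde O(n)$ suffices | [14] |
| $(4/3+\varepsilon)\mathrm{OPT}+\varepsilon\,\mathrm{MST}$ | $3$ | $\tilde O(n)$ suffices | Theorem 2 |
| $4/3+\varepsilon$ | $O(1/\varepsilon)$ | $O(n^{1.95})$ suffices | Theorem 3 |
| $4/3-\varepsilon$ | $p$ | $n^{3/2+\Omega(\varepsilon)}/p$ bits needed | Theorem 1 |
| $5/4-\varepsilon$ | $p$ | $\Omega(n^2/p)$ bits needed | Theorem 1 |

Unlike the algorithm of [14], ours end with an exhaustive search in the stored subgraph. We do not settle the best purely multiplicative ratio for $\tilde O(n)$ memory on all instances.

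**A Distributed Consequence.** The exponent $3/2$ corresponds to the $\sqrt n$ term in CONGEST.

**Corollary 2 (Round Lower Bound).** *For $q$ and $\alpha$ as in Theorem 1, finding an $\alpha$-approximate Steiner forest with probability $2/3$ in CONGEST takes $\Omega(n^{1/2+1/(4q-6)}/\log n)$ rounds, and $\Omega(n/\log n)$ rounds if $\alpha<5/4$. This holds even if all nodes know the topology and the input components, $D\le4$, and Partwise Aggregation takes $O(1)$ rounds.*

In particular, the bound applies to all four input representations studied in [14].

**Structure.** Section 2 fixes notation, Section 3 explains the main ideas, and Section 4 lists open questions. The Appendix contains the proofs and further related work.

## 2 Preliminaries

**Basic Notation.** The graph $G=(V,E)$ is connected and has $n$ nodes and positive integer costs $c(e)\le n^{O(1)}$. We write $d_H$ for distances in a subgraph $H$, and $\mathrm{st}(Y)$ for the minimum cost of a tree in $G$ containing $Y\subseteq V$. The *input components* $V_1,\dots,V_k$ have at least two nodes each. Their nodes are *terminals*, and a *request* is a pair of terminals from the same input component. The *trees* of a forest are its components with at least one edge. Hidden constants may depend on $\varepsilon$, $q$, and $\alpha$, and $\tilde O$ hides polylogarithmic factors.

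Walking around a tree shows the following *packing bound*: If a tree of cost $c$ has $r\ge2$ nodes at pairwise tree distance greater than $\rho$, then $r<2c/\rho$.

**Computational Models.** A streaming algorithm knows the input components, reads the edges in an adversarial order in each pass, and outputs an edge set after the last pass. Upper bounds count words of $O(\log n)$ bits. In CONGEST, each node sends $O(\log n)$ bits over each incident edge per round and must learn which of these edges are selected. Partwise Aggregation asks for an aggregate, such as a sum, within each of several disjoint connected node sets.

**Results Used as Black Boxes.**

- **(F1)** One pass and $\tilde O(n)$ memory suffice to compute deterministically a minimum spanning tree $T$ and a subgraph $H_0$ with $d_{H_0}\le\sigma d_G$, where $\sigma=O(\log n)$ [5, 20]. For $H_0$, keep an edge unless it closes a cycle of at most $2\lceil\log_2 n\rceil$ edges within its cost class $[2^j,2^{j+1})$.
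- **(F2)** For fixed $r$, a $(1+\varepsilon)$-approximate single-source shortest-path tree can be computed with high probability in $O(1/\varepsilon)$ passes and $\tilde O(n^{1+1/r})$ memory [6, Result 1].
- **(F3)** Every $Y\subseteq V$ has subsets $Y_1,\dots,Y_r$ of size at most $8$ that form a connected hypergraph on $Y$ and satisfy $\sum_j\mathrm{st}(Y_j)\le\frac43\mathrm{st}(Y)$ [10].
- **(F4)** For $|X|\ge2$, the value $\mathrm{st}(X\cup\{v\})$ is the minimum of $d_G(u,v)+\mathrm{st}(X'\cup\{u\})+\mathrm{st}(X''\cup\{u\})$ over nodes $u$ and partitions of $X$ into nonempty sets $X',X''$ [16].
- **(F5)** Three players hold sets $A_1,A_2,A_3\subseteq[U]$. Every element lies in at most one set, except possibly for one element that lies in all three. Deciding whether that element exists, with public coins and error at most $1/3$, requires $\Omega(U)$ bits on a shared blackboard [4, 8].

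## 3 Technical Overview

**Where 4/3 Comes From.** Suppose that costs are $1$ and every terminal is adjacent to a common center. Attaching all terminals to the center is feasible, and each tree that avoids the center saves one edge. A tree on two or three terminals serves a single input component, so the requests tell us where to look for it. A tree on four terminals can serve two unrelated pairs. It costs $3$ instead of $4$, and the requests do not reveal which pairs fit together.

**Hiding Small Trees.** We give the three edges of each possible four-terminal tree to three different players, so that finding such trees means finding common elements of three sets. The danger is that slightly larger trees arise by accident and save almost as much. However, a tree on $r$ pairs has $2r-1$ edges. A random graph with about $n^{3/2}$ edges has very few constant-size sets of $r$ nodes spanning $2r-1$ edges. This determines the exponent in Theorem 1.

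**Rerouting Through Hubs.** A general graph has no common center, but its dense parts have a substitute. At each distance scale, we divide the nodes into cells of small diameter and keep a few cheapest edges per cell. A discarded edge either has a good replacement path, or both of its endpoints reach a small set of *hubs* at roughly its cost. In a rooted tree, it essentially suffices to route the lower endpoint of each such edge to a hub. The loss is one extra connection per tree, for the root.

**Following the Requests.** The extra connection is affordable if some node of a tree $K$ is within $c(K)/3$ of a hub. Otherwise, $K$ meets only few cells. It also has at most two edges costing more than $c(K)/3$, and deleting them leaves at most three pieces. With so few pieces, the requests between them either narrow the deleted edges down to a short list of candidates, which we collect in a third pass, or allow us to bypass the middle piece. Four pieces could split into two unrelated pairs, as they do in the lower bound.

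**Removing the Additive Error.** With polynomially many edges per cell, the above handles all trees that are tiny compared to $\mathrm{OPT}$. The other trees are few enough for their terminals to be represented by a sublinear number of *portals*. We store shortest-path trees from the portals and, for the largest trees, Steiner trees on small sets of portals.

## 4 Discussion

We have shown that limited memory alone forces a ratio of $4/3$ for SF, and that this is tight up to an additive $\varepsilon\,\mathrm{MST}$. Several questions remain.

- **(Q1) Is the ratio $4/3+\varepsilon$ achievable on all instances with $\tilde O(n)$ memory and $\tilde O(1)$ passes?**
- **(Q2) What is the best ratio for $n^{2-\Omega(1)}$ memory and $\tilde O(1)$ passes?** Theorems 1 and 3 place it between $5/4$ and $4/3$.
- **(Q3) Is estimating $\mathrm{OPT}$ easier than finding a forest?** Our lower bound uses the edges of the output.
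- **(Q4) What are the thresholds for Point-to-Point Connection and for general proper forest functions?** Our third pass relies on explicit requests, which these problems lack.

# Appendix

## A Lower Bounds

### A.1 The Hard Instances

Choose a constant $\gamma\in(0,1)$ with
$$\alpha(3+\gamma)+3\gamma\le 4-2/q.\tag{1}$$
Let $I$ and $J$ be disjoint index sets of size $N$. Each $h\in I\cup J$ has an input component $\{x_h,y_h\}$. One further node $z$ is adjacent to all terminals, so $n=4N+1$. Other values of $n$ are reached by attaching up to three irrelevant leaves to $z$. All costs are $1$.

A *slot* is a pair $(i,j)\in I\times J$. It has three potential edges,
$$e^1_{ij}=x_ix_j,\qquad e^2_{ij}=x_iy_j,\qquad e^3_{ij}=y_iy_j,$$
which form a path through its four terminals.

Let $\ell=\lceil100N/\gamma^2\rceil$. If $q=8$, define $U$ by $U+\ell=N^2$. Otherwise, let $U+\ell=\lfloor\kappa N^{3/2+1/(4q-6)}\rfloor$ for a small constant $\kappa\in(0,1]$.

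Given an instance of (F5), the players add $\ell$ new *dummy* elements to all three sets. They publicly draw a uniformly random injection $\varphi\colon[U+\ell]\to I\times J$. Player $a$ then holds the edges $e^a_{\varphi(w)}$ for all $w$ in the enlarged set $A_a$. The graph $G$ consists of these edges and the star around $z$.

No edge joins $x_h$ and $y_h$, so a feasible solution has at most $N$ components avoiding $z$. Hence $\mathrm{OPT}\ge3N$, whereas $\mathrm{MST}=4N$.

**Lemma 1.** *With probability at least $0.99$, we have $\mathrm{OPT}\le(3+\gamma)N$.*

*Proof.* The dummy slots are distributed as the first $\ell$ slots in a random ordering of $I\times J$. Scan this ordering and build a matching greedily. While the matching has fewer than $(1-\gamma)N$ slots, more than $\gamma^2N^2$ slots have both indices unmatched, and none of them has been scanned. So the next slot extends the matching with probability at least $\gamma^2$.

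The expected time to reach size $(1-\gamma)N$ is therefore at most $N/\gamma^2$. By Markov's inequality, $\ell$ steps suffice with probability at least $0.99$. The paths of the matched slots, together with star edges for all other terminals, cost at most $4N-(1-\gamma)N$. ∎

Call a nonempty set $Q\subseteq I\cup J$ *dense* if $|Q|<q$ and at least $2|Q|-1$ slots in the image of $\varphi$ have both indices in $Q$.

**Lemma 2.** *For sufficiently small $\kappa$, with probability at least $0.99$, there are at most $\gamma N$ dense sets.*

*Proof.* If $q=8$, there are none, because $\lfloor r^2/4\rfloor<2r-1$ for $1\le r\le7$. Otherwise, any $m$ given slots all lie in the image with probability at most $\pi^m$, where
$$\pi=(U+\ell)/N^2\le\kappa N^{-(q-2)/(2q-3)}.$$
For $r\le q-1$, we have $(2r-1)(q-2)\ge(r-1)(2q-3)$. Thus the expected number of dense sets is at most
$$\sum_{r=1}^{q-1}(2N)^r\,2^{r^2}\pi^{2r-1}\le\kappa N\sum_{r=1}^{q-1}2^{r+r^2}.$$
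Choose $\kappa$ to make this at most $\gamma N/100$, and apply Markov's inequality. ∎

An edge set *doubles* a slot if it contains at least two of that slot's edges.

**Lemma 3.** *If the events of Lemmas 1 and 2 occur, then every feasible $F\subseteq E$ with $|F|\le\alpha\,\mathrm{OPT}+\gamma N$ doubles at least $\gamma N$ slots.*

*Proof.* By (1), at least $4N-|F|\ge(2/q+2\gamma)N$ components of $(V,F)$ avoid $z$. Each consists of the pairs indexed by some set $Q$ and contains at least $2|Q|-1$ edges. At most $2N/q$ of them have $|Q|\ge q$, and at most $\gamma N$ have a dense $Q$. In each remaining component, the edges come from fewer than $2|Q|-1$ slots, so two of them share a slot. ∎

### A.2 The Reductions

*Proof of Theorem 1.* The stream lists the star and then the edges of each player, in lexicographic order. The players simulate the algorithm using $O(pS)$ bits, and the third player obtains the output $F$. If $F$ doubles the slot of a non-dummy element, that player announces one such element. The players accept if all three hold it, and they reject in all other cases. In particular, they never accept disjoint sets.

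Suppose that a common element $w^*\in[U]$ exists, and let $C$ consist of $w^*$ and the dummies. With probability at least $2/3-0.02>1/2$, the algorithm succeeds and the events of Lemmas 1 and 2 occur. Then $F$ doubles at least $\gamma N$ slots. By the promise in (F5), they all lie in $\varphi(C)$.

Permuting the values of $\varphi$ on $C$ changes neither the stream nor the image of $\varphi$. Hence, conditioned on the stream, the image, and the algorithm's coins, the slot $\varphi(w^*)$ is uniform in $\varphi(C)$. This conditioning determines $F$ and the three events above. So the players accept with probability at least
$$\frac12\cdot\frac{\gamma N}{\ell+1}=\Omega(1).$$
A constant number of independent repetitions solves the problem in (F5), which gives $pS+\log N=\Omega(U)$. The case $\alpha<5/4$ is the case $q=8$. ∎

*Proof of Corollary 2.* Attach three copies $v^1,v^2,v^3$ to each terminal $v$ by edges of cost $1$, and give the star edges cost $N$. For every potential edge $e^a_{ij}=uv$, insert the edge $u^av^a$ in its place. Its cost is $N$ if player $a$ holds $e^a_{ij}$, and $N^3$ otherwise.

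This network has $16N+1$ nodes and a fixed topology. Every node is within two hops of $z$, and $z$ can exchange one word with every node in $O(1)$ rounds. This solves Partwise Aggregation.

The new optimum is at most $N(\mathrm{OPT}+12)$. For large $N$, an $\alpha$-approximation therefore avoids the edges of cost $N^3$. It projects to a feasible set $F$ in $G$ with
$$|F|\le\alpha(\mathrm{OPT}+12)\le\min\{\alpha\,\mathrm{OPT}+\gamma N,\ 6N\}.$$

Player $a$ simulates the copies $v^a$. All players simulate $z$ and the terminals, using public coins. Only the messages from copies to terminals go on the blackboard, which takes $O(N\log N)$ bits per round. At the end, each player announces up to $6N$ selected edges of cost $N$. The players then proceed as in the previous proof. An algorithm with $R$ rounds thus yields $(R+1)N\log N=\Omega(U)$. ∎

## B Three-Pass Algorithm

We may assume $\varepsilon\le1/100$, and it suffices to prove the ratio $4/3+O(\varepsilon)$. Let
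$$W=c(E),\qquad\mu=\frac{\varepsilon}{1+\ln W},\qquad\delta=\frac{\mu}{100}.$$

### B.1 Specification

The algorithm has integer parameters $\Delta\ge1$ and $L=O(\log n)$. It treats the *scales* $i=0,\dots,L$ in parallel. The scale of an edge $e$ is $\lceil\log_2c(e)\rceil$.

**Pass 1: Cells.** Compute $W$, and compute $T$ and $H_0$ by (F1). For each scale $i$, choose a maximal set of *centers* at pairwise $T$-distance greater than $\delta2^i/2$, and assign each node to a center nearest in $T$. This partitions $V$ into $N_i$ *cells* of $T$-diameter at most $\delta2^i$. By the packing bound,
$$2^iN_i\le4\,\mathrm{MST}/\delta\quad\text{whenever }N_i\ge2.\tag{2}$$

**Pass 2: Hubs.** For each cell $A$, consider the cheapest edge from $A$ to each adjacent cell of the same scale, and keep the $\Delta$ cheapest of these edges, or all of them if there are fewer. A list of length $\Delta$ with at most one entry per adjacent cell maintains them in the stream. Call $A$ *full* if it keeps $\Delta$ edges. Let $H$ consist of $T$, $H_0$, and all kept edges.

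For each scale, greedily choose cells so that every full cell has a kept edge into a chosen cell. The centers of the chosen cells are the *edge hubs* of that scale.

**Lemma 4.** *For every edge $e=uv$ and scale $i$, either $d_H(u,v)\le c(e)+2\delta2^i$, or each of $u,v$ is within this $H$-distance of an edge hub of scale $i$.*

*Proof.* The first alternative holds if $u$ and $v$ share a cell or one of their cells kept an edge to the other. Otherwise, both cells are full and all their kept edges cost at most $c(e)$. From either endpoint, follow $T$ to a kept edge that enters a chosen cell, cross it, and follow $T$ to the center. ∎

For each scale $i$, consider the auxiliary graph joining its edge hubs whenever their $H$-distance is at most $(\sigma+4)2^i$. Realize a spanning forest of this graph by shortest paths in $H$. The union of these paths over all scales is the *backbone*. Let $d$ denote distance in $H$ when backbone edges cost $0$.

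Apply Lemma 4 to an edge $e=uv$ with $c(e)\le2^L$ at its own scale $i$, so that $2^i<2c(e)$. In the second alternative, the backbone connects the two hubs, since $d_H(u,v)\le\sigma2^i$. Hence at least one of the following holds:

- **(a)** $d(u,v)\le(1+4\delta)c(e)$;
- **(b)** some edge hub $z(e)$ of scale $i$ is within $d$-distance $(1+4\delta)c(e)$ of both $u$ and $v$.

Summing along a shortest path gives, for all nodes $u,v$,
$$d(u,v)\le3\,d_G(u,v)\quad\text{whenever }d_G(u,v)\le2^L.\tag{3}$$

For a cell $A$ of scale $i$, let $\mathrm{Near}(A)$ consist of the $\Delta$ cells of that scale whose centers are $d$-closest to the center of $A$, or of all its cells if $N_i\le\Delta$. If $N_i>\Delta$, greedily choose cells meeting every set $\mathrm{Near}(A)$. Their centers and the edge hubs of scale $i$ form the set $R_i$ of *hubs*.

Both greedy choices hit at most $n$ sets of size $\Delta$ in a universe of size $N_i$. Therefore,
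$$|R_i|=O(N_i\log n/\Delta),\qquad\text{and } R_i=\emptyset\text{ if }N_i\le\Delta.\tag{4}$$
At a given scale, write $u\to v$ if the cell of $v$ belongs to $\mathrm{Near}(A)$, where $A$ is the cell of $u$.

**Lemma 5.** *If $u\not\to v$ at scale $i$, then $d(u,R_i)\le d(u,v)+3\delta2^i$. If in addition $uv$ is an edge, then $d(u,R_i)\le c(uv)+5\delta2^i$.*

*Proof.* Let $u',v'$ be the centers of the cells of $u,v$. Some hub is at least as close to $u'$ as $v'$ is. So $d(u,R_i)\le d(u,u')+d(u',v')\le d(u,v)+3\delta2^i$. Combining this with Lemma 4 gives the second claim. ∎

**Pass 3: Requested Edges.** Two cells of the same scale are *partners* if some input component meets both. Define a digraph on the cells of each scale. Every cell $A$ has arcs to the cells in $\mathrm{Near}(A)$. If $A$ has at most $18\Delta$ partners, it also has arcs to all of them. Whenever a cell $B\ne A$ is reachable from $A$ by at most $17$ arcs, store a cheapest edge between $A$ and $B$, if there is one.

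**Output.** Return an optimal solution within the *stored graph*, which consists of $H$ and the edges from Pass 3. This graph has $\tilde O(n\Delta^{17})$ edges, and all computations, including the exhaustive search, fit in that much memory.

### B.2 Rerouting Through Hubs

Call an edge *direct* if it is stored or satisfies (a). Call it *indirect* if it costs at most $2^L$ and is not direct. Indirect edges satisfy (b).

A *link* for a tree $K$ consists of a root $r\in V(K)$ and a hub $z\in R_j$, where $j$ is at least the scale of every indirect edge of $K$. Its *price* is $d(r,z)$. If $e$ is the most expensive indirect edge of $K$, then an endpoint of $e$ and $z(e)$ form a link of price at most $(1+4\delta)c(e)$. We call this the *default link*. A tree without indirect edges needs no link. Let
$$\Xi=(\sigma+13)\sum_{i=0}^L2^i|R_i|.$$

**Lemma 6 (Rerouting).** *Let $\mathcal K$ be a family of trees in $G$ whose edges are all direct or indirect. Suppose that links are given for some of the trees, including all that have an indirect edge. Then the stored graph has an edge set of cost at most*
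$$(1+4\delta)\sum_{K\in\mathcal K}c(K)+(\text{total price of the links})+\Xi$$
*that connects the nodes of each tree to each other and to the hub of its link, if any. For each $i$, it also connects any two hubs in $R_i$ at $d$-distance at most $5\cdot2^i$. The statement remains true if the sets $R_i$ are enlarged and $\Xi$ is updated accordingly.*

*Proof.* Buy the backbone, at cost at most $(\sigma+4)\sum_i2^i|R_i|$. From now on, connecting $u$ to $v$ costs at most $d(u,v)$. For each $i$, connect the required pairs of hubs along a spanning forest, at cost at most $5\cdot2^i|R_i|$. Buy the links, and connect the endpoints of each direct edge. For each indirect edge $e$, connect its endpoint farther from the root to $z(e)$.

Now process the indirect edges by nondecreasing scale. If the endpoints of $e$ are not yet connected, *repair* $e$ by connecting its upper endpoint $u$ to $z(e)$. At scale $i$, a repair costs at most $2^{i+1}$.

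Let $R_{\ge i}=\bigcup_{j\ge i}R_j$. We claim that before a repair at scale $i$, the node $u$ is already connected to $R_{\ge i}$. Walk upward from $u$ until reaching the root or the lower endpoint of an indirect edge of scale at least $i$. Every traversed edge is direct or was processed earlier, so its endpoints are connected. The last node is connected to $R_{\ge i}$ by the initial purchases. This proves the claim.

Each repair at scale $i$ therefore merges two components that both meet $R_{\ge i}$, so there are at most $|R_{\ge i}|$ such repairs. All repairs together cost at most
$$\sum_i2^{i+1}\sum_{j\ge i}|R_j|\le4\sum_j2^j|R_j|.\qquad∎$$

### B.3 A Well-Separated Comparison Forest

**Lemma 7 (Separation).** *There is a feasible forest $F$ with $c(F)\le e^\varepsilon\mathrm{OPT}$ such that*

1. *distinct trees $K,K'$ of $F$ satisfy $d_G(K,K')>\mu\min\{c(K),c(K')\}$, and*
2. *deleting an edge of cost greater than $c(K)/3$ from a tree $K$ of $F$ disconnects a request.*

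*Proof.* Among the feasible edge sets, let $F$ minimize $\Phi(F)=\sum_Kc(K)^{1-\mu}$, where $K$ ranges over the components. Then $F$ is a forest, and $c(F)\le W^\mu\Phi(F)\le e^\varepsilon\mathrm{OPT}$.

Suppose that a path of cost at most $\mu a$ joins trees of costs $a\le b$. By concavity,
$$(b+(1+\mu)a)^{1-\mu}\le b^{1-\mu}+(1-\mu^2)\,a\,b^{-\mu}<b^{1-\mu}+a^{1-\mu}.$$
So adding the path decreases $\Phi$. By subadditivity, this remains true if the path meets further trees. This proves the first property.

Deleting an edge as in the second property leaves two parts of total cost below $2c(K)/3$. By concavity, they contribute at most $2^\mu(2c(K)/3)^{1-\mu}<c(K)^{1-\mu}$ to $\Phi$. Hence the deletion must destroy feasibility. ∎

### B.4 Approximation Guarantee

**Lemma 8.** *Let $F$ be as in Lemma 7, and let $F'$ be a union of trees of $F$ that each cost at most $2^L$. The stored graph has an edge set of cost at most $(4/3+26\delta)c(F')+\Xi$ that satisfies all requests inside the trees of $F'$.*

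*Proof.* We build one family for Lemma 6. Fix a tree $K$ of $F'$, write $c=c(K)$, and work at scale $i=\lceil\log_2c\rceil$, so that $c\le2^i<2c$. We show that $K$ can be served with a contribution of at most $(4/3+26\delta)c$ to the bound of that lemma.

If some $u\in V(K)$ has $d(u,R_i)\le c/3+10\delta c$, take $K$ with a link from $u$ to its nearest hub in $R_i$. This contributes at most $(4/3+14\delta)c$.

Assume from now on that there is no such node. By Lemma 5 and (3), all $u\in V(K)$ and $v\in V$ satisfy
$$u\to v\quad\text{if } d_G(u,v)\le c/9\ \text{ or }\ uv\text{ is an edge of cost at most }c/3.\tag{5}$$

*Step 1: Every cell meeting $K$ has arcs to all its partners.* By the packing bound, there are at most $17$ nodes of $K$ such that every node of $K$ is within distance $c/9$ of one of them. By (5), $K$ meets at most $17\Delta$ cells.

Let $A$ be the cell of some $u\in V(K)$, and consider an input component meeting $A$. If it lies in $K$, its cells are among those just counted. Otherwise, it lies in another tree $K'$ of $F$ with $d_G(K,K')<2\delta c=\mu c/50$. Lemma 7 gives $c(K')<c/50$. Then all of $K'$ is within distance $2\delta c+c/50\le c/9$ of $u$, so its cells lie in $\mathrm{Near}(A)$. In total, $A$ has at most $18\Delta$ partners.

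*Step 2: Moving between pieces.* Call an edge of $K$ *long* if it costs more than $c/3$. There are at most two long edges, and deleting them leaves at most three *pieces*.

A path of cost $\lambda$ inside a piece yields a walk of at most $1+18\lambda/c$ arcs from the cell of its first node to that of its last. To see this, alternately traverse a maximal subpath of cost at most $c/9$ and a single edge. Each move is an arc by (5), and each complete pair of moves covers cost more than $c/9$.

A *jump* from one piece to another is an arc from the cell of a node in the first to the cell of a node in the second. By Step 1, a request between two pieces gives jumps in both directions.

Call a long edge $uv$ *located* if, for some ordering of its endpoints, jumps lead from the piece of $u$ to the piece of $v$. A shortest such sequence uses at most two jumps. It needs at most three paths inside distinct pieces, of total cost at most $2c/3$. So the cell of $v$ is reachable from that of $u$ by at most $2+3+12=17$ arcs. By Pass 3, the stored graph contains a $u$–$v$ path of cost at most $c(uv)+4\delta c$.

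*Step 3: All long edges are located.* In this case, replace them by their stored paths and take a spanning tree of the result. It contains $V(K)$ and costs at most $(1+8\delta)c$, and each of its indirect edges costs at most $c/3$. With its default link, it contributes at most
$$(1+4\delta)\big((1+8\delta)c+c/3\big)\le(4/3+14\delta)c.$$

*Step 4: Some long edge is not located.* By Lemma 7, a request crosses every long edge, so a sole long edge would be located. Hence there are two outer pieces $K_1,K_2$ and a middle piece $K_0$, joined by long edges $e_j=u_jv_j$ with $u_j\in V(K_j)$ and $v_j\in V(K_0)$.

Each outer piece has a request to another piece. If $K_0$ had one too, requests would connect all three pieces, and both edges would be located. Thus no request leaves $K_0$, and some request joins $K_1$ and $K_2$.

If $u_j\to v_j$ held for some $j$, jumps would lead from both outer pieces to $K_0$, again locating both edges. So Lemma 5 gives
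$$d(u_j,R_i)\le c(e_j)+10\delta c\qquad(j=1,2).$$
Take $K_1$ and $K_2$ with these links, and take $K_0$ with its default link. By (3), the two hubs have $d$-distance at most $c+20\delta c+3c\le5\cdot2^i$. Lemma 6 therefore connects $K_1$ to $K_2$, and all requests of $K$ are satisfied. The contribution is at most
$$(1+4\delta)(c+c/3)+20\delta c\le(4/3+26\delta)c.\qquad∎$$

*Proof of Theorem 2.* Take $L=\lceil\log_2W\rceil$, so that Lemma 8 applies to all of $F$. By (2) and (4), $\Xi=O(\mathrm{MST}\cdot\log^4n/\Delta)$. A suitable $\Delta=O(\eta^{-1}\log^4n)$ makes this at most $\eta\,\mathrm{MST}$. The output then costs at most $(4/3+26\delta)e^\varepsilon\mathrm{OPT}+\eta\,\mathrm{MST}$. ∎

## C Removing the Additive Error

Multiply all costs by $n$. We may assume that $n$ is large, as otherwise we store the whole graph. After the first pass, compute an optimal solution $F_0$ within $H_0$, and let $\Lambda=c(F_0)$. Then $n\le\mathrm{OPT}\le\Lambda\le\sigma\,\mathrm{OPT}$.

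### C.1 Portals

**Lemma 9.** *Given $\rho>0$, we can compute from $H_0$ and $F_0$ a set $P$ of $O(\Lambda/(\varepsilon\rho))$ nodes with the following property. Call a tree of $F_0$ covered if all its nodes are within $H_0$-distance $(\sigma+1)\rho$ of $P$. For every tree $K$ in $G$ with $c(K)\ge\rho$, the uncovered trees of $F_0$ that meet $K$ cost at most $2\varepsilon c(K)$ in total.*

*Proof.* From each tree of $F_0$ of cost at least $\rho$, add to $P$ a maximal set of nodes at pairwise tree distance greater than $\rho$. This covers these trees and adds at most $2\Lambda/\rho$ nodes.

Next, consider for each node $v$ the uncovered trees that have a node within $H_0$-distance $\sigma\rho$ of $v$. As long as their total cost exceeds $\varepsilon\rho$ for some $v$, add that $v$ to $P$. This covers them, since each costs less than $\rho$. Hence at most $\Lambda/(\varepsilon\rho)$ further nodes are added.

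By the packing bound, there are at most $2c(K)/\rho$ nodes such that every node of $K$ is within $G$-distance $\rho$, and thus $H_0$-distance $\sigma\rho$, of one of them. Each accounts for uncovered trees of total cost at most $\varepsilon\rho$. ∎

### C.2 Specification

Let $a=\Lambda n^{-17/18}$ and $b=\Lambda n^{-1/18}$. We store the following four subgraphs and output an optimal solution in their union. All calls to (F2) use $r=200$.

1. Run the algorithm of Appendix B with $L=\lceil\log_2a\rceil$ and $\Delta=\lceil n^{1/18}\log^5n\rceil$. By (4), its additive term is $\Xi_1=O(na\log^2n/\Delta)=o(\mathrm{OPT})$.

2. Run a second copy without Pass 3, using $L=\lceil\log_2b\rceil$ and $\Delta=\lceil n^{17/18}\log^5n\rceil$. Add all its hubs to $R_L$. In this copy, *any* indirect edge $e$ of a tree provides a link of price at most $(1+4\delta)c(e)$. Its additive term is $\Xi_2=O(nb\log^3n/\Delta)=o(\mathrm{OPT})$.

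3. Apply Lemma 9 with $(\sigma+1)\rho=\varepsilon a$ to obtain a set $P_1$ of size $\tilde O(n^{17/18})$. Store a $(1+\varepsilon)$-approximate shortest-path tree from each node of $P_1$.

4. Apply Lemma 9 with $(\sigma+1)\rho=\varepsilon^2b$ to obtain a set $P_2$ of size $\tilde O(n^{1/18})$. For each nonempty $X\subseteq P_2$ with $|X|\le8$, in order of size, store a tree obtained from (F2), and let $g(X,v)$ be the distance of $v$ from the source in it. If $|X|=1$, the source is the node in $X$. Otherwise, it is a virtual node with an edge to each $u\in V$ of cost $\min\{g(X',u)+g(X'',u)\}$, taken over partitions of $X$ into two nonempty sets. Virtual edges are held in memory and appended to the stream, and they are not part of the stored graph.

By induction and (F4), Step 4 stores a connected subgraph containing $X\cup\{v\}$ of cost at most
$$g(X,v)\le(1+\varepsilon)^{|X|}\,\mathrm{st}(X\cup\{v\}).$$

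Steps 1 and 2 use $\tilde O(n^{35/18})$ memory. Steps 3 and 4 make $\tilde O(n^{17/18})$ calls to (F2), in eight parallel batches. In total, we use $O(1/\varepsilon)$ passes and $\tilde O(n^{35/18+1/200})\subseteq O(n^{1.95})$ memory. All calls succeed with high probability.

### C.3 Approximation Guarantee

*Proof of Theorem 3.* Let $F$ be the forest from Lemma 7. Lemma 8, applied to the first copy, serves the trees of cost at most $a$ within a factor $4/3+O(\varepsilon)$, plus $\Xi_1$. For the other trees, we build one family for Lemma 6 in the second copy.

Let $K$ be a tree of $F$ with cost $c>a$. Use the portals $P_1$ if $c\le b$, and $P_2$ otherwise. Buy the uncovered trees of $F_0$ that meet $K$, at cost at most $2\varepsilon c$. Every input component lies in a single tree of $F_0$. It therefore remains to connect the set $Y$ of terminals of $K$ that lie in covered trees. Assume that $Y\ne\emptyset$.

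*Case 1: $c\le b$.* Let $K^\circ$ be the minimal subtree of $K$ containing $Y$. If it has an indirect edge of cost at most $c/3$, take $K^\circ$ with the link provided by that edge. This contributes at most $(1+4\delta)\frac43c$.

Otherwise, all its edges of cost at most $c/3$ are direct, and it has at most two more expensive edges, which we call long. Assign a side to each long edge as follows. For a single long edge, take the cheaper of its two sides. For two long edges, take their respective outer pieces. In both cases, the assigned sides cost less than $c/3$ in total. Each contains a leaf of $K^\circ$, and hence a node of $Y$.

Let $uv$ be a long edge, with $v$ in its assigned side $Z$, and pick $y\in Y\cap V(Z)$. Some portal is within $H_0$-distance $\varepsilon a$ of $y$. Using that portal's shortest-path tree, we obtain a stored $u$–$y$ path of cost at most
$$(1+\varepsilon)\big(c(uv)+c(Z)\big)+3\varepsilon a.$$
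Replace each long edge by such a path. The result is connected, contains $Y$, costs at most $(4/3+O(\varepsilon))c$, and has only direct edges. Take a spanning tree of it, without a link.

*Case 2: $c>b$.* Apply (F3) to $Y$, noting that $\mathrm{st}(Y)\le c$. If $\mathrm{st}(Y_j)\le\varepsilon b$, connect $Y_j$ by an optimal tree in $G$. Otherwise, join each node of $Y_j$ to a portal within $H_0$-distance $\varepsilon^2b$, and connect these at most eight portals by the subgraph from Step 4. This uses only stored edges and costs at most
$$(1+\varepsilon)^8\big(\mathrm{st}(Y_j)+8\varepsilon^2b\big)+8\varepsilon^2b\le(1+O(\varepsilon))\,\mathrm{st}(Y_j).$$
The union over all $j$ is connected, contains $Y$, and costs at most $(4/3+O(\varepsilon))c$. Each of its unstored edges costs at most $\varepsilon b<\varepsilon c$. Take a spanning tree with its default link, whose price is $O(\varepsilon c)$.

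Applying Lemma 6 and summing over the trees of $F$, we find a stored feasible solution of cost at most
$$(4/3+O(\varepsilon))\,c(F)+\Xi_1+\Xi_2=(4/3+O(\varepsilon))\,\mathrm{OPT}.\qquad∎$$

## D Further Related Work

*Streaming Network Design.* The closest earlier work is [14]. Jin et al. [23] and Chekuri et al. [12] give spanner-based streaming algorithms for network design with higher connectivity requirements. Czumaj et al. [15] estimate the cost of geometric SF.

*Lower Bounds.* In polynomial time, SF inherits the $96/95$ hardness of Steiner Tree [13]. In CONGEST, Bacrach et al. [7] prove a near-quadratic lower bound for exact Steiner Tree, and Efron, Grossman, and Khoury [17] use multi-party disjointness to prove hardness of approximation for independent sets. Hiding the real element among dummies is a symmetrization argument in the spirit of Phillips, Verbin, and Zhang [26].

*Algorithmic Ingredients.* Keeping low-degree edges and hitting large neighborhoods goes back to Aingworth et al. [3]. Forming cells from a minimum spanning tree is standard for light spanners [11, 18], and hitting sets for nearest-node lists are standard for distance oracles [19, 27]. Paying a small fraction of the cost to separate components follows the idea of prize-collecting clustering [9]. Storing Steiner trees for small terminal sets and applying [10] is the approach of the approximate kernel in [25]. Finally, the sequential algorithms of [1, 22] also give special treatment to pairs of clusters whose requests match each other.
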